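\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Rey}{\mathit{Re}}
\newcommand{\ReE}{\mathit{Re}_{\rm e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Goulart--Chernyshenko Stability Theorem using Sum-of-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Goulart and Chernyshenko that a steady Navier--Stokes flow has a polynomial Lyapunov functional at Reynolds numbers slightly beyond its energy stability limit. We assume, as their proof does, that at this limit the flow is globally and linearly asymptotically stable and the leading energy eigenvalue is simple, and that the flow and its energy eigenfunctions vary continuously with the Reynolds number. Their remaining hypothesis turns out to hold automatically. The argument reduces to the linear independence of two vectors and one Schur complement. It also shows that three modes suffice, and that the resulting quartic functional has a sum-of-squares certificate.

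A separate argument, given in an appendix, removes the assumption of a simple eigenvalue. In that case we obtain a polynomial Lyapunov functional with no bound on its degree or on the number of modes.
\end{abstract}
\end{frontmatter}

\section{Background and problem statement}\label{sec:intro}

In this paper we revisit the relation between two methods for proving that a fluid flow is globally stable. The energy method \cite{Serrin,Joseph} requires the energy of every perturbation to decrease, and applies up to a Reynolds number $\ReE$. The method of Goulart and Chernyshenko \cite{GC} replaces the energy by a polynomial in finitely many mode amplitudes and the energy of the remaining modes, to be found by sum-of-squares (SOS) optimization \cite{Parrilo}. The main theorem of \cite{GC} states that, under mild conditions, such a polynomial exists for some $\Rey>\ReE$. Our aim is to show that this follows from elementary linear algebra.

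Let $\ub$ be a smooth steady solution of the forced Navier--Stokes equations in a smooth bounded domain $\Omega$ in two or three dimensions, vanishing on $\partial\Omega$. A perturbation $\bu$ with pressure $\varphi$ satisfies
\begin{equation}\label{eq:NS}
\frac{\partial\bu}{\partial t}=\cL\bu-\bu\cdot\nabla\bu-\nabla\varphi,
\qquad
\cL\bu:=\frac{1}{\Rey}\nabla^2\bu-\ub\cdot\nabla\bu-\bu\cdot\nabla\ub,
\end{equation}
with $\nabla\cdot\bu=0$ and $\bu|_{\partial\Omega}=0$. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. Let $\cH$ be the $L^2$ closure of the smooth solenoidal fields vanishing on $\partial\Omega$. Its orthogonal complement consists of the gradients \cite{Temam}. For solenoidal fields satisfying the boundary condition, integration by parts gives
\begin{equation}\label{eq:triple}
\ip{\bv_1}{\bv_2\cdot\nabla\bv_3}=-\ip{\bv_3}{\bv_2\cdot\nabla\bv_1}.
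\end{equation}
As in \cite{GC}, solutions are taken to be regular enough for the energy $E:=\norm{\bu}^2/2$ to satisfy
\begin{equation}\label{eq:energy}
\dot E=\ip{\bu}{\cL\bu}=-\frac{1}{\Rey}\norm{\nabla\bu}^2-\ip{\bu}{\bu\cdot\nabla\ub}.
\end{equation}

The operator associated with this quadratic form is a bounded symmetric perturbation of a multiple of the Stokes operator. It therefore has smooth eigenfunctions $\bu_1,\bu_2,\dots$ forming an orthonormal basis of $\cH$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\to-\infty$ (see \cite{Temam,DG}). In terms of the amplitudes $a_i:=\ip{\bu_i}{\bu}$, equation \eqref{eq:energy} reads $\dot E=\sum_i\lambda_ia_i^2$. The \emph{energy stability limit} $\ReE$ is the first Reynolds number at which $\lambda_1=0$. Below it, $E$ is itself a Lyapunov functional.

\subsection{Stability beyond the energy limit}

The theorem of \cite[Appendix~B]{GC} provides a Lyapunov functional, polynomial in $E$ and finitely many $a_i$, for every $\Rey$ in a neighbourhood of $\ReE$. We will prove it under the following assumptions.
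\begin{itemize}
\item[(A1)] At $\Rey=\ReE$, every solution of \eqref{eq:NS} and every solution of its linearization tends to zero.
\item[(A2)] Near $\ReE$, the fields $\ub$ and $\bu_i$, and hence the eigenvalues $\lambda_i$, depend continuously on $\Rey$.\footnote{We use the norm of $C^2(\overline\Omega)$; no norm is named in \cite{GC}. Given the continuity of $\ub$ and $\lambda_i$, regularity theory for the Stokes problem upgrades $L^2$ continuity of $\bu_i$ to $C^2$ continuity.}
\item[(A3)] At $\Rey=\ReE$, the eigenvalue $\lambda_1=0$ is simple, so that $\lambda_2<0$.
\end{itemize}
All three are used in \cite{GC}. Assumption (A3) is not listed there, but enters through the strict inequalities $\lambda_i<0$, $i\ge2$, on which the choice of the small parameter depends. It is also assumed in \cite{GC} that $\ip{\bu_i}{\bu_1\cdot\nabla\bu_1}\ne0$ for some $i$. We will prove this rather than assume it.

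\subsection{Earlier work and outline of the argument}

The method of \cite{GC} has been applied to a version of rotating Couette flow in \cite{Huang}, and to two-dimensional Couette and Poiseuille flows in \cite{FGC,IAF}. The later work closest to ours is that of Darrow, Carlson and Goluskin \cite{DCG}. For two-dimensional shear flows they identify a three-parameter family of quartic functionals built on three complex modes. They bound the influence of the other modes using Young's inequality, and complete the verification for particular flows numerically. The usefulness of one linearly coupled and one nonlinearly coupled mode is observed both there and in \cite{IAF}. We know of no proof of the general theorem other than the original one.

From \cite{GC} we take the reduction to an uncertain system, and the idea of adding to $E+E^2$ a small correction that decreases along the neutral direction $\bu_1$. The difficulty is to control the time derivative uniformly, at small and large amplitudes alike. Our approach is to regard its upper bound as a quadratic form in monomials. The dissipation then fails to be definite in just two coordinates, $a_1$ and $a_1^2$, and in those coordinates the correction contributes the Gram matrix of two independent vectors. The remaining step is the easy direction of Finsler's lemma \cite{Finsler}, which we prove in place.

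We derive the uncertain system in Section~\ref{sec:model} and prove the theorem in Section~\ref{sec:proof}. These two sections contain the whole proof. In Section~\ref{sec:compare} we compare it with the original and record some consequences. In \ref{app:multiple} we go beyond the case treated in \cite{GC}, and show that a polynomial Lyapunov functional exists under (A1) and (A2) alone.

\section{Reduction to an Uncertain System}\label{sec:model}

Fix a finite set $I$ of indices containing $1$, and define
\[
a:=(a_i)_{i\in I},\qquad \bu_s:=\bu-\sum_{i\in I}a_i\bu_i,\qquad q^2:=\tfrac12\norm{\bu_s}^2,
\]
so that $E=|a|^2/2+q^2$. With $\kappa:=\max_{i\notin I}\lambda_i$, the energy equation gives
\begin{equation}\label{eq:D}
\dot E\le-D,\qquad D(a,q):=-\sum_{i\in I}\lambda_ia_i^2-2\kappa q^2 .
\end{equation}

Next take the inner product of \eqref{eq:NS} with $\bu_i$ and move all derivatives onto $\bu_i$. If $\bh_i:=\cL^*\bu_i$, where $\cL^*$ is the formal adjoint, then
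\[
\dot a_i=G_i(\bu):=\ip{\bh_i}{\bu}+\ip{\bu}{\bu\cdot\nabla\bu_i}.
\]
Let $f_i(a):=G_i(\bu-\bu_s)$ for $i\in I$. This is the Galerkin vector field, a polynomial with terms of degree one and two. The remainder $\Theta_i:=G_i(\bu)-f_i(a)$ satisfies
\begin{align*}
|\Theta_i|&=\bigl|\ip{\bh_i}{\bu_s}+\ip{\bu_s}{\bu\cdot\nabla\bu_i}+\ip{\bu-\bu_s}{\bu_s\cdot\nabla\bu_i}\bigr|\\
&\le\bigl(\norm{\bh_i}+2\norm{\bu}\sup\nolimits_\Omega|\nabla\bu_i|\bigr)\norm{\bu_s}.
\end{align*}
Consequently
\begin{equation}\label{eq:p}
\dot a=f(a)+\Theta,\qquad |\Theta|^2\le p(a,q):=c\,(1+2E)\,q^2 .
\end{equation}
By (A2), the coefficients of $D$ and $f$ are continuous in $\Rey$, and one constant $c$ serves for all $\Rey$ near $\ReE$. We fix any such $c$.

A polynomial $V$ in $(a,q^2)$ is equally a polynomial in $(a,E)$. We use the latter variables when differentiating, so that $\nabla_a$ is taken at fixed $E$. If $V_E:=\partial V/\partial E\ge0$, then \eqref{eq:D} and \eqref{eq:p} give
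\begin{equation}\label{eq:R}
\dot V\le\cR V:=-V_E\,D+\nabla_aV\cdot f+|\nabla_aV|\sqrt p .
\end{equation}
Since $a\cdot f(a)=\sum_{i\in I}\lambda_ia_i^2$, the inequality $\cR V<0$ is exactly the sufficient condition for stability verified in \cite[Appendix~B]{GC}, written in the variables $(a,E)$. The bound on $|\Theta|^2$ used there has the form $c_1q^2+c_2q^2|a|^2+c_3q^4$, and is at most $p$ once $c\ge\max_i c_i$.

\section{Stability Beyond the Energy Limit using SOS}\label{sec:proof}

Let $m$ be the vector of all monomials of degree one or two in $(a,q)$, and let $\cP$ be the space of polynomials in $(a,q)$ whose terms have degree two, three or four. We call a polynomial \emph{strictly SOS} if it equals $m\tp Mm$ for some matrix $M\succ0$. The linear map $M\mapsto m\tp Mm$ takes the symmetric matrices onto $\cP$, and is therefore open. Hence \emph{the strictly SOS polynomials form an open subset of} $\cP$.

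\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}. There are indices $j,k$ such that the following holds for $I=\{1,j,k\}$, and for every larger finite set $I$. There exist a cubic polynomial $W(a)$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:V}
V:=E+E^2-\varepsilon W(a)
\end{equation}
is strictly SOS, and such that for each $\Rey$ in an open interval containing $\ReE$ one has $\dot V\le\cR V\le-\sigma$ with $\sigma$ strictly SOS.
\end{theorem}

A strictly SOS polynomial lies between two positive multiples of $E+E^2$. The theorem therefore gives $\dot V\le-\mu V$ for some $\mu>0$, so that $V$ is a Lyapunov functional and every perturbation decays exponentially. In the proof we take $\Rey=\ReE$ until the last step.

\subsection{Selection of three modes}

Along the neutral direction we have
\[
G_i(x\bu_1)=\ell_i\,x+b_i\,x^2,\qquad
\ell_i:=\ip{\bu_i}{\cL\bu_1},\quad b_i:=-\ip{\bu_i}{\bu_1\cdot\nabla\bu_1}.
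\]
Note that $\ell_1=\lambda_1=0$, and that $b_1=0$ by \eqref{eq:triple}.

\begin{lemma}\label{lem:indep}
The sequences $\ell=(\ell_i)$ and $b=(b_i)$ are linearly independent.
\end{lemma}

\begin{proof}
Since $\ip{\bu_1}{\cL\bu_1}=0$, equations \eqref{eq:triple} and \eqref{eq:energy} give
\begin{equation}\label{eq:base}
\ip{\ub}{\bu_1\cdot\nabla\bu_1}=-\ip{\bu_1}{\bu_1\cdot\nabla\ub}=\norm{\nabla\bu_1}^2/\ReE>0 .
\end{equation}
As $\ub\in\cH$, this shows that $b\ne0$. Dependence would thus mean that $\ell+xb=0$ for some real $x$, that is, that $\cL\bu_1-x\,\bu_1\cdot\nabla\bu_1$ is a gradient. If $x\ne0$, then $x\bu_1$ is a steady solution of \eqref{eq:NS}. If $x=0$, then $\bu_1$ is a steady solution of its linearization. Both contradict (A1).
\end{proof}

It follows that some minor $\ell_jb_k-\ell_kb_j$ is nonzero. Take any finite $I\supseteq\{1,j,k\}$, and from now on let $\ell$ and $b$ denote the restrictions of the two sequences to $I$. These vectors are still independent.

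\subsection{Construction of the Lyapunov functional}

Define $V$ by \eqref{eq:V} with
\[
W(a):=a_1\,(\ell\cdot a)+a_1^2\,(b\cdot a).
\]
Then $V_E=1+2E>0$ and $\nabla_aV=-\varepsilon\nabla_aW$. Applying $|\nabla_aW|\sqrt p\le\frac12|\nabla_aW|^2+\frac12p$ in \eqref{eq:R}, we obtain $\cR V\le-\sigma$, where
\begin{equation}\label{eq:sigma}
\sigma:=(1+2E)D+\varepsilon P,\qquad
P:=\nabla_aW\cdot f-\tfrac12|\nabla_aW|^2-\tfrac12p .
\end{equation}
Both $P$ and $\sigma$ belong to $\cP$.

We need to evaluate $P$ only on the $a_1$-axis, where $q$ and all the other amplitudes vanish. On this axis $p=0$ and $\ell\cdot a=b\cdot a=0$, so that $\nabla_aW=a_1\ell+a_1^2b=f$. Hence
\begin{equation}\label{eq:axis}
P=\tfrac12\,|a_1\ell+a_1^2b|^2\qquad\text{on the $a_1$-axis.}
\end{equation}

\subsection{Verification of the sum-of-squares conditions}

Split $m$ into $m_1:=(a_1,a_1^2)$ and the vector $m_2$ of the remaining monomials, each of which contains a variable other than $a_1$.

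By (A3), $D$ is a combination with positive coefficients of the squares of all the variables other than $a_1$. Multiplying by $1+2E=1+|a|^2+2q^2$ gives
\[
(1+2E)D=m_2\tp\Delta\,m_2,\qquad \Delta\succ0\ \text{diagonal}.
\]
The right-hand side of \eqref{eq:axis} equals $m_1\tp A\,m_1$, where $2A$ is the Gram matrix of $\ell$ and $b$. Thus $A\succ0$. Every term of $P-m_1\tp A\,m_1$ contains a variable other than $a_1$, and so is a multiple of an entry of $m_2$ times an entry of $m$. There are therefore matrices $B$ and $C=C\tp$, independent of $\varepsilon$, such that
\[
\sigma=
\begin{bmatrix}m_1\\ m_2\end{bmatrix}\tp
\begin{bmatrix}\varepsilon A&\varepsilon B\\ \varepsilon B\tp&\Delta+\varepsilon C\end{bmatrix}
\begin{bmatrix}m_1\\ m_2\end{bmatrix}.
\]
The Schur complement of the block $\varepsilon A$ is $\Delta+\varepsilon(C-B\tp A^{-1}B)$, which is positive-definite for small $\varepsilon$. So $\sigma$ is strictly SOS for all small $\varepsilon>0$. The same is true of $V$ by openness, since $W\in\cP$ and $E+E^2$ is a positive diagonal form in $m$.

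Finally, fix such an $\varepsilon$, keep the coefficients of $W$ fixed, and let $\Rey$ vary. The inequality $\cR V\le-\sigma$ continues to hold with $\sigma$ given by \eqref{eq:sigma}, and $\sigma$ moves continuously in $\cP$. By openness it remains strictly SOS on an interval around $\ReE$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Comparison to the Original Construction}\label{sec:compare}

The correction used in \cite{GC} is $\sum_{i=2}^na_if_i(a)$, with $n$ large. Ours is the same expression with $f$ evaluated on the $a_1$-axis. The original proof divides the stability inequality by $(1+2E)E$, passes to rescaled variables, and completes squares using a second parameter. That parameter is chosen by bounding a quotient near the origin, near infinity and in between, and a further argument of this kind gives $V>0$. In Section~\ref{sec:proof} all of these steps are replaced by \eqref{eq:axis} and the Schur complement.

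Nothing is lost in the hypotheses. The nondegeneracy condition of \cite{GC} requires, in our notation, that
\[
2\,|\ell+a_1b|^2/(1+a_1^2)
\]
be positive for every $a_1$, including zero and infinity. This says precisely that $\ell$ and $b$ are independent, which is the only consequence of (A1) that we used. Every set of modes admissible in \cite{GC} is thus admissible here.

\subsection{Existence of a sum-of-squares certificate}

It is left open in \cite{GC} whether the polynomials associated with the functional are sums of squares. The test proposed in \cite[Section~5.2]{GC} is based on the matrix
\[
H:=\begin{bmatrix}gp&p\,h\tp\\ p\,h&g\,\mathrm{Id}\end{bmatrix},
\qquad g:=-V_ED+\nabla_aV\cdot f,\quad h:=\nabla_aV .
\]
For our functional put $\xi:=\nabla_aW$, so that $h=-\varepsilon\xi$ and $-g=\sigma+\frac\varepsilon2(|\xi|^2+p)$. For $z=(z_0,\zeta)$, expanding both sides shows that
\begin{align*}
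-z\tp Hz={}&\sigma\,(pz_0^2+|\zeta|^2)\\
&+\frac\varepsilon2\Bigl[p\,|\zeta+z_0\xi|^2+(pz_0+\xi\cdot\zeta)^2+\sum_{i<i'}(\xi_i\zeta_{i'}-\xi_{i'}\zeta_i)^2\Bigr].
\end{align*}
Since $\sigma$ and $p$ are sums of squares, so is $-z\tp Hz$. The matrix $H$ is necessarily singular at $q=0$, where $p$ vanishes. Strict decay is supplied by $\sigma$.

\subsection{A single functional for the whole interval}

The continuity of the eigenfunctions in (A2) serves only to match \cite{GC}, where the modes are recomputed at each $\Rey$. One may instead freeze them at $\ReE$. Let $e$ be the rate of strain tensor of $\ub$, let a subscript $0$ denote values at $\ReE$, and put $\tau:=\ReE/\Rey$. Then \eqref{eq:energy} gives
\[
\dot E\le-\tau D_0+2E\sup\nolimits_\Omega|e-\tau e_0| .
\]
The right-hand side is a quadratic form in $(a,q)$ that tends to $-D_0$ as $\Rey\to\ReE$. Using it in place of $-D$ leaves the proof unchanged. One fixed functional therefore works on a whole interval around $\ReE$, assuming only (A1), (A3) and the continuity of $\ub$.

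\section{Conclusions}

Under assumptions (A1)--(A3), the existence of a polynomial Lyapunov functional beyond the energy stability limit rests on one fact: the linear and the nonlinear terms drive the neutral mode in independent directions. Two further modes are enough to detect this, and a Schur complement turns it into a sum-of-squares certificate for a quartic functional.

Like the original theorem, the result concerns some neighbourhood of $\ReE$, and we have not estimated its size. Useful stability limits for particular flows still call for optimization of the kind carried out in \cite{FGC,IAF,DCG}.

\begin{thebibliography}{99}

\bibitem{DCG} D.~Darrow, E.~Carlson and D.~Goluskin. Quartic Lyapunov functions for global fluid stability. arXiv:2606.18232, 2026.

\bibitem{DG} C.~R. Doering and J.~D. Gibbon. \emph{Applied Analysis of the Navier--Stokes Equations}. Cambridge University Press, 1995.

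\bibitem{Finsler} P.~Finsler. \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. \emph{Comment. Math. Helv.}, 9:188--192, 1937.

\bibitem{FGC} F.~Fuentes, D.~Goluskin and S.~Chernyshenko. Global stability of fluid flows despite transient growth of energy. \emph{Phys. Rev. Lett.}, 128:204502, 2022.

\bibitem{GC} P.~J. Goulart and S.~Chernyshenko. Global stability analysis of fluid flows using sum-of-squares. \emph{Physica D}, 241:692--704, 2012. Section references are to arXiv:1101.1043.

\bibitem{Huang} D.~Huang, S.~Chernyshenko, P.~Goulart, D.~Lasagna, O.~Tutty and F.~Fuentes. Sum-of-squares of polynomials approach to nonlinear stability of fluid flows: an example of application. \emph{Proc. R. Soc. A}, 471:20150622, 2015.

\bibitem{IAF} V.~Iligaray, D.~Aballay and F.~Fuentes. Improved global stability bounds for two-dimensional plane Poiseuille flow. arXiv:2604.23915, 2026.

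\bibitem{Joseph} D.~D. Joseph. \emph{Stability of Fluid Motions I}. Springer, 1976.

\bibitem{MM} M.~Malisoff and F.~Mazenc. \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\bibitem{Parrilo} P.~A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Math. Program.}, 96:293--320, 2003.

\bibitem{Peet} M.~M. Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. \emph{IEEE Trans. Automat. Control}, 54:979--987, 2009.

\bibitem{Serrin} J.~Serrin. On the stability of viscous fluid motions. \emph{Arch. Rational Mech. Anal.}, 3:1--13, 1959.

\bibitem{Temam} R.~Temam. \emph{Navier--Stokes Equations: Theory and Numerical Analysis}. North-Holland, 1977.

\end{thebibliography}

\appendix

\section{Existence of a polynomial Lyapunov functional when the leading eigenvalue is repeated}\label{app:multiple}

Symmetry often makes $\lambda_1$ a repeated eigenvalue. The proof in \cite{GC} does not cover this case, and nothing above depends on it. We treat it here to show that existence does not require (A3). The shifted energy in Part~I follows \cite{GC,DCG}. In Part~II, averaging over a time interval is a standard device \cite{MM}, and the polynomial approximation is in the spirit of \cite{Peet}.

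\begin{theorem}\label{thm:multiple}
Assume \textup{(A1)} and \textup{(A2)}, and let $I=\{1,\dots,n\}$ with $n$ sufficiently large. There exist $\mu>0$ and a polynomial $V(a,E)$, vanishing at the origin and with $V_E>0$, such that $V\ge E/2$ and $\cR V\le-\mu E$ for all $\Rey$ near $\ReE$.
\end{theorem}

All quantities are evaluated at $\ReE$ unless stated otherwise. Suppose that $\lambda_1=\dots=\lambda_d=0$ and $\gamma:=-\lambda_{d+1}>0$. Write $a=(x,y)$ with $x\in\mathbb R^d$, and put
\[
\bv(x):=\sum_{i\le d}x_i\bu_i,\qquad r^2:=2E,\qquad s^2:=r^2-|x|^2 .
\]
With $K$ denoting constants that may change from line to line, we have
\[
D\ge\gamma s^2,\qquad |f(a)-f(x,0)|+\sqrt p\le K(1+r)s .
\]
Let $\bar a:=(\ip{\bu_i}{\ub})_{i\le n}$. We take $n$ so large that the following two properties hold.
\begin{itemize}
\item[(i)] The polynomials $G_i(\bv(x))$ with $d<i\le n$ span all those with $i>d$. This is possible because they lie in a finite-dimensional space.
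\item[(ii)] The quadratic part of $\bar a\cdot f(x,0)$ is at most $-\gamma_0|x|^2$ for some $\gamma_0>0$. This is possible because, as $n\to\infty$, it tends to $-\ip{\ub}{\bv\cdot\nabla\bv}$, which equals $-\norm{\nabla\bv}^2/\ReE$ as in \eqref{eq:base}.
\end{itemize}

\subsection*{Part I -- Large perturbations}

Let $T:=1+E+\theta\,\bar a\cdot a$. For small $\theta>0$ this lies between two positive multiples of $1+E$, and (ii) gives
\[
\cR T\le-\gamma s^2+\theta\,(-\gamma_0r^2+Krs+Kr)\le-\tfrac12\theta\gamma_0r^2+Kr .
\]
Varying $\Rey$ changes $\cR T$ by $o(1)(1+E)$. After dividing $T$ by a large constant, we may therefore suppose that, for some $\nu>0$ and all $\Rey$ near $\ReE$,
\begin{equation}\label{eq:far}
\cR T\le-\nu T\qquad\text{wherever } T\ge1/2 .
\end{equation}
Fix $\rho$ such that $r\le\rho$ wherever $T\le2$.

\subsection*{Part II -- Bounded perturbations}

Write $f(x,0)=(\alpha(x),\beta(x))$, with $\alpha(x)\in\mathbb R^d$. Since $x\cdot\alpha(x)=0$, the flow $\phi_t$ of $\dot x=\alpha(x)$ preserves $|x|$ and exists for all time. Define
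\[
\psi(x):=\int_0^1|\beta(\phi_tx)|^2\,dt .
\]
If $\psi(x)=0$, then $\beta(\phi_tx)=0$ for all $t$ by analyticity. By (i), $\bv(\phi_tx)$ is then a solution of \eqref{eq:NS} with constant energy, and (A1) forces $x=0$. The quadratic Taylor term of $\psi$ at the origin is $\int_0^1|\beta'(0)\exp(t\alpha'(0))x|^2dt$, with $\alpha'(0)$ skew-symmetric. The same argument, applied to the linearized equation, shows that this term is positive-definite. Hence $\psi(x)\ge2\gamma_1|x|^2$ for $|x|\le\rho$, with some $\gamma_1>0$.

Now set
\[
W(a):=y\cdot\beta(x)+\int_0^1(1-t)\,|\beta(\phi_tx)|^2\,dt .
\]
At $y=0$, integration by parts in $t$ gives
\[
\nabla_aW\cdot f=|\beta(x)|^2+\int_0^1(1-t)\frac{d}{dt}|\beta(\phi_tx)|^2\,dt=\psi(x).
\]
The integral in $W$ is smooth and vanishes, with its gradient, at $x=0$. By the Weierstrass theorem we can replace it by a polynomial with the same property and arbitrarily close to it in $C^2(\{|x|\le\rho\})$. The gradient of the error is then at most a small multiple of $|x|$, while $|\alpha(x)|\le K|x|$ on this ball. So $W$ may be taken to be a polynomial with no terms of degree below two, satisfying $\nabla_aW\cdot f\ge\gamma_1|x|^2$ for $y=0$, $|x|\le\rho$.

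For $Q:=E-\varepsilon W$ and $r\le\rho$ it follows that
\[
\cR Q\le-\gamma s^2+\varepsilon\,(-\gamma_1r^2+Krs).
\]
For small $\varepsilon$ the right-hand side is a negative-definite form in $(r,s)$. Varying $\Rey$ changes $\cR Q$ by $o(1)E$ on this ball. Thus, for some $\mu\in(0,1/2]$ and all $\Rey$ near $\ReE$,
\begin{equation}\label{eq:near}
Q\ge E/2\quad\text{and}\quad\cR Q\le-2\mu E\qquad\text{wherever } T\le2 .
\end{equation}

\subsection*{Part III -- Combining the two estimates}

Fix a compact neighbourhood of $\ReE$ on which \eqref{eq:far} and \eqref{eq:near} hold and $-D\le E$. Let $V:=Q+U$, where $U:=ET^N$ and $N$ is a large integer. Then $V_E\ge1$, $\cR V\le\cR Q+\cR U$, and
\[
\cR U=-T^ND+NET^{N-1}\cR T\le ET^{N-1}(T+N\,\cR T).
\]
For large $N$ this gives $\cR U\le KN2^{-N}E\le\mu E$ where $T\le1/2$, and $\cR U\le-U$ where $T\ge1/2$. Together with \eqref{eq:near}, these bounds prove the required inequalities where $T\le2$.

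Where $T\ge2$, both $|Q|$ and $\cR Q$ are at most $KET^{N_0}$, with $K$ and $N_0$ independent of $N$. They are therefore at most $U/2$ for large $N$. In this region $V\ge U/2\ge E/2$ and $\cR V\le-U/2\le-\mu E$, which completes the proof of Theorem~\ref{thm:multiple}. \qed

\end{document}
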